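# On the non-existence of uniformly Lipschitz generators under positive Ricci curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *Lipschitz generator* of a probability measure is a Lipschitz map that pushes a Gaussian measure onto it. By Caffarelli's theorem, every strongly log-concave measure has one, with a constant independent of the dimension. E. Milman conjectured two Riemannian versions of this theorem. The recent counterexamples to them leave open whether the theorem survives with a worse constant and a larger latent space. We show that it does not. For every $n\ge5$ and every $L$, there is a metric on $S^n$ with $\mathrm{Ric}\ge n-1$ whose normalized volume is not an $L$-Lipschitz image of the round sphere, of a standard Gaussian of any dimension, or of Wiener measure. For weighted manifolds, Gaussian generators already fail on $\mathbb R^3$. Even the $L^p$ norm of the derivative of a generator cannot be bounded, for $p>12$. The proof turns the sparse-ball bound for normalizing flows into a bound that holds in every latent dimension.

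## 1 Introduction

A probability measure $\mu$ on a metric space $(M,d)$ has an $L$-Lipschitz generator if $\mu=G_\#\gamma_N$, where $\gamma_N$ is the standard Gaussian measure on $\mathbb R^N$ and

$$\forall z_1,z_2\in\mathbb R^N,\qquad d(G(z_1),G(z_2))\le L\,|z_1-z_2| .$$

Such a map transfers the Gaussian Poincaré, log-Sobolev and isoperimetric inequalities to $\mu$. Caffarelli (2000) proved that $e^{-V}dx$ has a $1$-Lipschitz generator when $\mathrm{Hess}\,V\ge I$. The latent dimension $N$ plays no role in the transfer, and Mikulincer and Shenfeld (2024) took advantage of this by building generators on Wiener space.

The same three inequalities hold on manifolds with positive Ricci curvature (Bakry and Émery, 1985; Bakry and Ledoux, 1996), so one may ask whether a map explains them there too. Milman (2018) formulated two conjectures. The first says that a weighted metric on $\mathbb R^n$ with Bakry–Émery curvature at least $1$ is a $1$-Lipschitz image of $\gamma_n$. The second says that a metric on $S^n$ with $\mathrm{Ric}\ge n-1$ is a $1$-Lipschitz image of the round sphere, both carrying their normalized volumes.

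Aryan (2026) gave spectral counterexamples to these statements, and Dudarov and Mikulincer (2026) found a weighted metric on $\mathbb R^n$ with no Lipschitz map from $\gamma_n$. These results use the exact value of the constant or the finiteness of the latent dimension. To our knowledge, two weaker questions remained open.

* **Question 1.** Does the spherical conjecture hold with some constant $L(n)$ in place of $1$?
* **Question 2.** Does every $n$-dimensional weighted manifold with curvature at least $1$ have an $L(n)$-Lipschitz generator, if the latent dimension may be arbitrary or infinite?

We answer both in the negative. Our starting point is an observation of Verine et al. (2022) on normalizing flows: a Lipschitz generator sends balls into balls, so the target cannot be too sparse around $G(0)$. We show that, whatever the latent dimension, the target cannot be sparse at all points of a fine lattice. We then show that a lower Ricci bound allows exactly this.

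The obstruction is Theorem 4, and the counterexamples are Theorems 8 and 9. They are smooth, they have fixed dimension and the topology required by Milman, and they exclude all maps, injective or not. Their limitations are that the metric depends on $L$ and that the lowest dimensions are not covered.

**Outline of the paper.** Section 2 defines the curvature condition and the cost of a generator. Section 3 gives the lower bounds and compares them with earlier work. Section 4 applies them to positively curved spaces. Section 5 examines possible remedies, and Section 6 concludes. The proofs are in Appendix A.

## 2 Background

### 2.1 Weighted manifolds

A weighted manifold $(M,g,\mu)$ is a complete smooth Riemannian manifold with a probability measure $\mu=e^{-V}\mathrm{vol}_g$, where $V$ is smooth.

**Definition 1 (Curvature condition).** The triple $(M,g,\mu)$ satisfies $\mathrm{CD}(\kappa,\infty)$ if $\mathrm{Ric}_g+\mathrm{Hess}_gV\ge\kappa g$.

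When $\mu$ is the normalized volume, this is the usual bound $\mathrm{Ric}_g\ge\kappa g$.

### 2.2 Generators of arbitrary latent dimension

Let $\gamma$ be the product Gaussian measure on $\mathbb R^\infty$, and let $\mathbb E$ denote expectation. This is a model of Wiener space, with Cameron–Martin space $\ell^2$. A map on $\mathbb R^N$ is viewed as a map on $\mathbb R^\infty$ that depends on the first $N$ coordinates. We call $G$ $L$-Lipschitz if it is measurable and $d(G(z+h),G(z))\le L|h|$ for $h\in\ell^2$.

Set $\|f\|_{1,q}^q=\mathbb E|f|^q+\mathbb E|\nabla f|^q$. The Sobolev space $\mathbb D^{1,q}$ is the closure, for this norm, of the smooth functions of finitely many coordinates that are bounded together with their derivatives. For a vector-valued map $F$, we write $|DF|$ for the operator norm of its derivative.

### 2.3 Assessing the cost of a generator

The following definition covers both uniform and averaged bounds on the derivative.

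**Definition 2 (Generation cost).** Let $G:\mathbb R^\infty\to M$ be measurable with $G_\#\gamma=\mu$. A measurable function $\Lambda\ge0$ is a *stretch bound* for $G$ if, for every bounded smooth Lipschitz $\psi:M\to\mathbb R$,

$$\psi\circ G\in\mathbb D^{1,3}\qquad\text{and}\qquad|\nabla(\psi\circ G)|\le\Lambda\cdot|\nabla\psi|_g\circ G\quad\text{a.s.}$$

For $3\le p\le\infty$, let $\mathcal L_p(M,g,\mu)$ be the infimum of $\|\Lambda\|_{L^p(\gamma)}$ over all such pairs $(G,\Lambda)$.

An $L$-Lipschitz generator has the stretch bound $\Lambda\equiv L$. This follows from Rademacher's theorem on Wiener space (Enchev and Stroock, 1993): a real Lipschitz function lies in every $\mathbb D^{1,q}$, and its gradient gives its directional derivatives almost surely. So $\mathcal L_p>L$ excludes $L$-Lipschitz generators of every latent dimension.

The cost is nondecreasing in $p$. It is multiplied by $t$ when $g$ is replaced by $t^2g$.

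## 3 Lower bounds on the mass of sparse balls

The aim is to find places where every generated measure must put mass. Throughout, $B(x,r)$ is a closed ball.

### 3.1 A first bound based on a single ball

**Proposition 3 (Lipschitz generators cannot leave the central ball sparse; Verine et al., 2022).** *If $G:\mathbb R^N\to M$ is $L$-Lipschitz, then for every $R>0$,*

$$G_\#\gamma_N\big(B(G(0),R)\big)\ge\gamma_N\big(B(0,R/L)\big).$$

Indeed, $G$ maps $B(0,R/L)$ into $B(G(0),R)$. This bound cannot answer our questions, for two reasons. The generator is free to place $G(0)$ away from the sparse region, and the right-hand side tends to zero as $N\to\infty$.

### 3.2 Bounds based on a lattice of sparse balls

We remove both difficulties by observing the generator through three coordinates and using many balls at once. For $0<\eta\le\delta/4$, put

$$E_{\delta,\eta}=\bigcup_{v\in\delta\mathbb Z^3}B(v,2\eta).$$

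**Theorem 4 (Generators cannot leave a whole lattice sparse).** *For every $q\in(2,3]$ there is $c_q>0$ with the following property. Let $F:\mathbb R^\infty\to\mathbb R^3$ have coordinates in $\mathbb D^{1,3}$, and let $\delta>0$ satisfy*

$$\sup_{x\in\mathbb R^3}\ \mathbb E\Big[\mathbf 1_{B(x,2\delta)}(F)\,\big(1+\delta^{-q}|DF|^q\big)\Big]\le c_q. \tag{1}$$

*Then for every $0<\eta\le\delta/4$,*

$$\mathbb E\big[\mathbf 1_{E_{\delta,\eta}}(F)\,|DF|^3\big]\ge\frac{\eta^3}{700}. \tag{2}$$

Hypothesis (1) involves only the scale $\delta$, while the conclusion holds at all smaller scales.

The proof replaces the center of the latent space by a random tetrahedron with Gaussian vertices. A topological argument shows that the image of this tetrahedron covers some point with probability bounded below. Under (1), the image of its boundary rarely meets any given ball of radius $\delta$, so this point can be taken in the lattice. The bound on the Jacobian determinant then converts covered volume into mass. The details are in Appendix A.1.

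For Lipschitz maps, we obtain a bound on the total variation distance $\mathcal D_{\rm TV}$ that does not involve $N$.

**Corollary 5 (Lipschitz generators fail to capture a lattice of sparse balls).** *Let $c=c_{5/2}/4$ and $\delta\le L$. Let $P^*$ be a probability measure on $\mathbb R^3$ with $P^*(B(x,2\delta))\le c(\delta/L)^{5/2}$ for all $x$. Then every $L$-Lipschitz $F$ satisfies*

$$\mathcal D_{\rm TV}(P^*,F_\#\gamma)\ge\min\left\{c\Big(\frac\delta L\Big)^{5/2},\ \sup_{\eta\le\delta/4}\Big(\frac{\eta^3}{700L^3}-P^*(E_{\delta,\eta})\Big)\right\}.$$

If the distance is smaller than the first term, then (1) holds with $q=5/2$, and (2) gives the second term.

### 3.3 Comparison to related work

**Obstructions to transport.** Milman (2018) showed that an $L$-Lipschitz measure-preserving map forces $\lambda_k(\text{target})\ge L^{-2}\lambda_k(\text{source})$ for all eigenvalues of the weighted Laplacians. This test cannot decide either question. When $\mathrm{Ric}\ge n-1$, one has $\lambda_k\ge c(n)k^{2/n}$ (Gromov, 1980), so the comparison with the sphere holds up to a dimensional constant. On Wiener space the first nonzero eigenvalue has infinite multiplicity, so the comparison reduces to the Poincaré inequality, which is true. Fathi, Fradelizi, Gozlan and Zugmeyer (2024) give obstructions on the half-sphere, which concern the constant $1$.

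**Bounds independent of the latent dimension.** For $F:\mathbb R^N\to\mathbb R^3$, the Gaussian waist inequality (Gromov, 2003) gives Proposition 3 with $\gamma_3$ on the right-hand side, at some center that it does not locate. Theorem 4 places the mass near a lattice fixed in advance, which is what a counterexample requires.

**Borrowed techniques.** Lemma 13 adapts the filling argument behind Gromov's overlap theorem (Gromov, 2010; see also Karasev, 2012). Gaussian simplices are a version of the Maurey–Pisier rotation (Pisier, 1986). The change of metric and measure in Section 4.1 is a time change (Han and Sturm, 2022), with the same form as the base of a Gibbons–Hawking (1978) metric. Realizing a weight by a small warped sphere is standard (Lott, 2003). Hupp, Naber and Wang (2025) used such collapse to insert dense topological singularities under a lower Ricci bound. Our perturbations leave the topology unchanged.

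## 4 Counterexamples

### 4.1 Inserting sparse balls

**Definition 6 (Base).** A *base* is a Riemannian $3$-manifold $(X,g_0)$, not necessarily complete, with a measure $\mu_0=e^{-U}\mathrm{vol}_{g_0}$, where $U$ is smooth, and a diffeomorphism $\varphi$ onto a bounded open set $\Omega\subset\mathbb R^3$. We require:

1. $\mathrm{Ric}_{g_0}+\mathrm{Hess}_{g_0}U\ge g_0$ and $|D\varphi|\le1$;
2. for some $C_0$, $\varphi_\#\mu_0(B(x,r))\le C_0r^{5/2}$ for all $x$ and all $r\le1$;
3. $\delta\mathbb Z^3\cap\partial\Omega=\emptyset$ for arbitrarily small values of $\delta$.

We replace $(g_0,\mu_0)$ by $(Wg_0,W\mu_0)$, where $W\ge1$ has a narrow peak above each lattice point. Volume is multiplied by $W^{3/2}$ and mass only by $W$, so each peak is a sparse ball. The peaks can be chosen superharmonic, which preserves the curvature bound.

**Proposition 7 (Sparse balls cost almost no curvature).** *Fix a base, $p\in(12,\infty)$, $L\ge1$ and $\varepsilon\in(0,1/2]$. There is a smooth function $W=e^{2u}\ge1$ on $X$, equal to $1$ outside a compact set, with the following properties.*

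*(a) $\int(W-1)\,d\mu_0\le\varepsilon$.*

*(b) The metric $g=Wg_0$ satisfies $\mathrm{Ric}_g+\mathrm{Hess}_g(U+u)-du\otimes du\ge(1-\varepsilon)g$.*

*(c) There is no pair $(F,\Lambda)$, with $F$ having coordinates in $\mathbb D^{1,3}$ and $\|\Lambda\|_{L^p}\le L$, such that*

$$F_\#\gamma\le\varphi_\#(W\mu_0)\qquad\text{and}\qquad|DF|\le\Lambda\cdot W(\varphi^{-1}(F))^{-1/2}\quad\text{a.s.} \tag{3}$$

The proof is in Appendix A.2. In both examples below, any generator yields a pair satisfying (3).

### 4.2 Weighted metrics on $\mathbb R^n$

**Theorem 8 (Bakry–Émery curvature does not bound the generation cost).** *Let $n\ge3$, $p\in(12,\infty]$, $L\ge1$ and $\varepsilon>0$. There is a weighted manifold $(\mathbb R^n,g,\mu)$ satisfying $\mathrm{CD}(1,\infty)$, with $\mathcal D_{\rm TV}(\mu,\gamma_n)\le\varepsilon$, such that*

$$\mathcal L_p(\mathbb R^n,g,\mu)>L.$$

*In particular, $\mu$ has no $L$-Lipschitz generator of any latent dimension, finite or infinite.*

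This answers Question 2. The base is Gaussian space itself; see Appendix A.3.

### 4.3 Metrics on the sphere

**Theorem 9 (Ricci curvature does not bound the generation cost).** *Let $n\ge5$, $p\in(12,\infty]$ and $L\ge1$. There is a smooth metric $g$ on $S^n$ with $\mathrm{Ric}_g\ge(n-1)g$ whose normalized volume $\mu$ satisfies*

$$\mathcal L_p(S^n,g,\mu)>L.$$

*Moreover, $g$ can be chosen so that no $L$-Lipschitz map from the round unit sphere $S^n$ to $(S^n,g)$ pushes the uniform measure onto $\mu$.*

This answers Question 1, and it answers Question 2 without a weight. The base is a hemisphere, and the weight is the volume of a small spherical fiber; see Appendix A.4.

## 5 Discussion on the potential remedies

Enlarging the constant and enlarging the latent space do not help, even together. A third remedy is to bound the derivative only on average, as Mikulincer and Shenfeld (2024) do for log-concave targets. Our theorems exclude this for moments of order greater than $12$. We do not claim that $12$ is optimal, and we say nothing about second moments.

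One can instead strengthen the geometric hypothesis. Fathi, Mikulincer and Shenfeld (2024) construct Lipschitz maps onto log-Lipschitz perturbations on manifolds, under assumptions that involve the full curvature tensor. Our spheres have very small volume, and we do not control their sectional curvature. A positive theorem under a lower bound on either quantity is compatible with our results.

Finally, one can give up exact transport. The sparse balls carry very little mass, so the error that they force is small. Our examples do not exclude approximation to a fixed accuracy.

## 6 Conclusion

A positive lower bound on the Ricci curvature does not bound the Lipschitz constant of a generator, in any latent dimension. The reason is a property that Lipschitz images of Gaussian measures have and positively curved spaces can lack: they cannot be sparse at every point of a fine lattice.

The construction needs three dimensions for the peaks and two more to remove the weight. It does not cover weighted surfaces or unweighted spheres of dimension at most four. Nor does it produce a single smooth manifold of infinite generation cost.

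## Appendix A. Proofs

### A.1 Proof of Theorem 4

In the first three lemmas, $F:\mathbb R^N\to\mathbb R^3$ is smooth and bounded, with bounded derivatives. Let $Z_0,Z_1,\dots$ be independent with law $\gamma_N$. For $\theta\in\mathbb R^{j+1}$ write $Z(\theta)=\sum_l\theta_lZ_l$, and put

$$\Delta^j=\{\theta\in S^j:\theta_0,\dots,\theta_j\ge0\},\qquad T_j=\{F(Z(\theta)):\theta\in\Delta^j\}.$$

Thus $T_0\subset T_1\subset T_2\subset T_3$. We use the following consequence of rotation invariance.

**(R)** If $\theta\in S^j$ and $e_1,\dots,e_j$ is an orthonormal basis of $\theta^\perp$, then $Z(\theta),Z(e_1),\dots,Z(e_j)$ are independent with law $\gamma_N$.

**Lemma 10 (Covered volume is bounded by mass).** *For every Borel $\omega\ge0$,*

$$\int_{\mathbb R^3}\omega(x)\,\mathbb P(x\in T_3)\,dx\le7\,\mathbb E\big[\omega(F)|DF|^3\big].$$

*Proof.* The derivative of $\theta\mapsto F(Z(\theta))$ has columns $DF(Z(\theta))Z(e_i)$. By the area formula and Hadamard's inequality,

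$$\int_{T_3}\omega\le\int_{\Delta^3}\omega(F(Z(\theta)))\prod_{i=1}^3\big|DF(Z(\theta))Z(e_i)\big|\,d\theta .$$

By (R), the three factors in the product are independent given $Z(\theta)$, and each has conditional mean at most $\sqrt3\,|DF(Z(\theta))|$. Take expectations and use $3^{3/2}\,\mathrm{vol}(\Delta^3)=3^{3/2}\pi^2/8<7$. ∎

Fix a smooth $\chi:\mathbb R^3\to[0,1]$ that equals $1$ on $B(0,1)$, is supported in the interior of $B(0,2)$, and satisfies $|\nabla\chi|\le2$. Put $\chi_x(y)=\chi((y-x)/\delta)$.

**Lemma 11 (Triangles rarely meet small balls).** *For $q>2$ there is $C_q$, depending only on $q$, such that*

$$\mathbb P\big(T_2\cap B(x,\delta)\ne\emptyset\big)\le C_q\,\|\chi_x\circ F\|_{1,q}^q .$$

*Proof.* Let $f(\theta)=\chi_x(F(Z(\theta)))$ for $\theta\in S^2$. On the event in question, $\sup f=1$. Since $q>2$, the Sobolev embedding on $S^2$ gives

$$\sup f^q\le C\int_{S^2}\big(f^q+|\nabla f|^q\big).$$

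By (R), given $Z(\theta)$, the two components of $\nabla f(\theta)$ are independent centered Gaussians with standard deviation $|\nabla(\chi_x\circ F)|(Z(\theta))$. Taking expectations proves the claim. ∎

A *$j$-cochain* is a measurable function $\alpha:(\mathbb R^N)^{j+1}\to\mathbb Z/2$, up to null sets. Define

$$\|\alpha\|=\mathbb P\big(\alpha(Z_0,\dots,Z_j)=1\big),\qquad(d\alpha)(z_0,\dots,z_{j+1})=\sum_l\alpha(z_0,\dots,\widehat{z_l},\dots,z_{j+1}).$$

**Lemma 12 (Filling).** *Let $\alpha$ be a $j$-cochain with $d\alpha=0$. If $j=0$, then $\alpha$ is constant. If $j\ge1$, then $\alpha=dH$ for a $(j-1)$-cochain $H$ with $\|H\|\le\|\alpha\|$.*

*Proof.* The case $j=0$ is immediate. For $j\ge1$, put $H_z=\alpha(z,\cdot)$. By Fubini's theorem, $d\alpha=0$ gives $dH_z=\alpha$ for almost every $z$. The mean of $\|H_z\|$ over $z$ is $\|\alpha\|$, so some such $z$ has $\|H_z\|\le\|\alpha\|$. ∎

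**Lemma 13 (Some lattice point is often covered).** *Suppose that $\mathbb P(T_2\cap B(x,\delta)\neq\emptyset)\le1/100$ for every $x$. Then for almost every $y\in\mathbb R^3$, there is $v\in y+\delta\mathbb Z^3$ with $\mathbb P(v\in T_3)>1/100$.*

*Proof.* Consider the closed cells of the cubical grid with vertex set $y+\delta\mathbb Z^3$.

**General position.** Let $\sigma_0$ be a cell of the unshifted grid, and let $j+\dim\sigma_0\le2$. The difference set $T_j-\sigma_0$ is a smooth image of a set of dimension at most two, so it is Lebesgue null. By Fubini's theorem, almost every $y$ has the following property: almost surely, $T_j$ misses every cell $\sigma$ with $j+\dim\sigma\le2$. Fix such a $y$.

**Intersection numbers.** For a cell $\sigma$ of dimension $i$, define a $(3-i)$-cochain $I_\sigma$. Its value at $(z_0,\dots,z_{3-i})$ is the degree modulo $2$, at the origin, of

$$\Delta^{3-i}\times\sigma\to\mathbb R^3,\qquad(\theta,x)\mapsto F\Big(\sum_l\theta_lz_l\Big)-x .$$

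By general position, the image of the boundary misses the origin for an open set of tuples of full measure. The degree is locally constant on this set, so $I_\sigma$ is well defined and measurable. For a cube $Q$, we have $I_Q=\mathbf 1_Q\circ F$.

Writing $\tau\prec\sigma$ when $\tau$ is a facet of $\sigma$, we claim that

$$dI_\sigma=\sum_{\tau\prec\sigma}I_\tau. \tag{4}$$

To see this, consider the same map on the boundary of $\Delta^{4-i}\times\sigma$. This boundary is a $3$-sphere, and a map from a $3$-sphere to $\mathbb R^3$ has degree zero. Almost surely, the images of its two-dimensional faces miss the origin. The degrees on its three-dimensional faces therefore sum to zero, which is (4).

**Contraction.** Suppose that the conclusion fails. Then $\|I_\sigma\|\le1/100$ for every vertex. The same bound holds for cells of dimension $i\ge1$, because each cell lies in a ball of radius $\delta$ and $T_{3-i}\subset T_2$.

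By induction on $i=\dim\sigma$, we define

$$\alpha_\sigma=I_\sigma+\sum_{\tau\prec\sigma}H_\tau$$

and, when $i\le2$, a cochain $H_\sigma$ with $dH_\sigma=\alpha_\sigma$ and $\|H_\sigma\|\le\|\alpha_\sigma\|$. Lemma 12 provides $H_\sigma$ as soon as $d\alpha_\sigma=0$. This holds because (4) gives

$$d\alpha_\sigma=\sum_{\tau\prec\sigma}(I_\tau+\alpha_\tau)=\sum_{\tau\prec\sigma}\ \sum_{\tau'\prec\tau}H_{\tau'}=0,$$

each $\tau'$ appearing twice.

A cell of dimension $i$ has $2i$ facets. Hence $100\|\alpha_\sigma\|$ is at most $1,3,13,79$ for $i=0,1,2,3$. For a cube $Q$, the $0$-cochain $\alpha_Q$ is constant by Lemma 12 and has norm less than $1$, so it vanishes:

$$\mathbf 1_Q\circ F=\sum_{\tau\prec Q}H_\tau .$$

If a cell is disjoint from the bounded set $F(\mathbb R^N)$, so are its faces, and $H_\sigma=0$ by induction. Sum the last identity over the cubes of a large box whose interior contains $F(\mathbb R^N)$. The left side is $1$ almost surely. On the right side, interior facets cancel and boundary facets contribute zero. This is a contradiction. ∎

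**End of the proof.** Choose $c_q=(200\cdot2^qC_q)^{-1}$, and let $F$ be as in the theorem. By (1) and the chain rule,

$$\sup_xC_q\|\chi_x\circ F\|_{1,q}^q\le1/200 .$$

Take smooth maps $F_k$ of finitely many coordinates, bounded with bounded derivatives, that converge to $F$ in $\mathbb D^{1,3}$. The functions $\chi_x$ and $\nabla\chi_x$ are bounded and Lipschitz uniformly in $x$, so

$$\sup_x\|\chi_x\circ F_k-\chi_x\circ F\|_{1,q}\le C_\delta\Big(\|F_k-F\|_{1,q}+\big\|\min(1,|F_k-F|)\,|DF|\big\|_{L^q}\Big)\to0 .$$

By Lemma 11, the hypothesis of Lemma 13 holds for $F_k$ when $k$ is large.

Put $\omega(x)=\sum_{v\in\delta\mathbb Z^3}\chi((x-v)/\eta)$. The summands have disjoint supports, so $\omega\le\mathbf 1_{E_{\delta,\eta}}$. Lemmas 10 and 13, applied to $F_k$, give

$$7\,\mathbb E\big[\omega(F_k)|DF_k|^3\big]\ge\int\chi(y/\eta)\sum_{v\in\delta\mathbb Z^3}\mathbb P(y+v\in T_3)\,dy\ge\frac{\eta^3}{100}.$$

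Since $\omega$ is bounded and continuous, we may let $k\to\infty$. This proves (2). ∎

### A.2 Proof of Proposition 7

The parameters are chosen in the order $q,\beta,\delta,r_0,a,\eta$.

**Exponents and lattice.** Since $p>12$, there are $q\in(2,3]$ and $\beta\in(0,1)$ with

$$\tfrac52(1-q/p)>q,\qquad\beta(p+6)>18. \tag{5}$$

Put $m_\delta=(2^{5/2}C_0+1)\delta^{5/2}$. By the first inequality, we can fix $\delta\le1/2$ with $\delta\mathbb Z^3\cap\partial\Omega=\emptyset$ and

$$m_\delta+(L/\delta)^q\,m_\delta^{1-q/p}\le c_q. \tag{6}$$

Let $P=\varphi^{-1}(\delta\mathbb Z^3\cap\Omega)$, a finite set. Norms, Hessians and Laplacians without a subscript refer to $g_0$. Let $r$ be the distance to $P$, let $K\ge1$ bound $|dU|$ on a compact neighborhood of $P$, and put $b=\beta(1-\beta)/2$.

**Definition of $W$.** At points of $P$ we have $\Delta(r^2)=6$. Choose $r_0>0$ so small that:

* the balls of radius $3r_0$ around $P$ are disjoint normal balls inside that neighborhood;
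* $\Delta(r^2)\ge5+\beta$ on these balls;
* $2r_0\le b/(8K)$.

Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,r_0]$ and to $0$ on $[2r_0,\infty)$. For $0<a\le1$ and $0<\eta\le r_0$, set

$$s=\sqrt{r^2+\eta^2},\qquad W=1+a\,\zeta(r)\,s^{-\beta}.$$

**Proof of (a).** The function $r^{-\beta}$ is locally integrable. So for $a$ small enough, uniformly in $\eta$,

$$\int(W-1)\,d\mu_0\le\min(\varepsilon,\delta^{5/2}). \tag{7}$$

**Proof of (b).** In dimension three, the conformal change formulas (Besse, 1987, §1.J) for $g=e^{2u}g_0$ are

$$\mathrm{Ric}_g=\mathrm{Ric}_{g_0}-\mathrm{Hess}\,u+du\otimes du-(\Delta u+|du|^2)g_0,$$

$$\mathrm{Hess}_gf=\mathrm{Hess}\,f-du\otimes df-df\otimes du+\langle du,df\rangle g_0 .$$

With $f=U+u$, the Hessians of $u$ cancel, and the tensor in (b) equals

$$\mathrm{Ric}_{g_0}+\mathrm{Hess}\,U-2\,du\otimes du-(\Delta u)g_0-du\otimes dU-dU\otimes du+\langle du,dU\rangle g_0 .$$

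We have $\Delta u+2|du|^2=\Delta W/(2W)$ and $|du|=|dW|/(2W)$. Hence this tensor is at least $\Theta g_0$, where

$$\Theta=1+\frac{-\Delta W-3K|dW|}{2W}.$$

It suffices to show that $\Theta\ge(1-\varepsilon)W$.

On $\{r\ge r_0\}$, we have $W=1+O(a)$ in $C^2$, uniformly in $\eta$. So the inequality holds there for small $a$.

On $\{r\le r_0\}$, we have $|d(s^{-\beta})|\le s^{-\beta-1}$ and

$$-\Delta(s^{-\beta})=\beta s^{-\beta-2}\Big(\tfrac12\Delta(r^2)-(\beta+2)\frac{r^2}{s^2}\Big)\ge b\,s^{-\beta-2}.$$

In this region $s\le2r_0\le b/(8K)$, which gives $3Ks\le b/2$ and $W\le2/s\le b/(4s^2)$. Therefore

$$\Theta\ge1+as^{-\beta}\,\frac{b}{4s^2W}\ge1+as^{-\beta}=W .$$

We now fix $a$ so that (7) and (b) hold for all $\eta\le r_0$.

**Proof of (c).** Suppose that $(F,\Lambda)$ satisfies (3) with $\|\Lambda\|_{L^p}\le L$. By Definition 6 and (7), $F$ falls in any given ball of radius $2\delta$ with probability at most $m_\delta$. Since $|DF|\le\Lambda$, Hölder's inequality and (6) show that (1) holds. Thus (2) holds when $\eta\le\delta/4$.

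Below, $C$ denotes constants independent of $\eta$, $F$ and $\Lambda$. The lattice misses $\partial\Omega$. So for small $\eta$, the only balls of $E_{\delta,\eta}$ that meet $\Omega$ are those centered in $\varphi(P)$. On their preimages $r\le C\eta$, and hence

$$C^{-1}\eta^{-\beta}\le W\le2\eta^{-\beta}.$$

These preimages have total $\mu_0$-measure at most $C\eta^3$. It follows from (3) that $\gamma(F\in E_{\delta,\eta})\le C\eta^{3-\beta}$, and that $|DF|\le C\eta^{\beta/2}\Lambda$ on this event. By (2) and Hölder's inequality,

$$\frac{\eta^3}{700}\le CL^3\,\eta^{3\beta/2}\,\eta^{(3-\beta)(1-3/p)}=CL^3\,\eta^{3+\frac{\beta(p+6)-18}{2p}} .$$

By (5), this is false for all sufficiently small $\eta$. Any such $\eta$ proves (c). ∎

### A.3 Proof of Theorem 8

By monotonicity we may assume that $p<\infty$ and $\varepsilon\le1/2$.

Take $X=\mathbb R^3$ with the Euclidean metric and $\mu_0=\gamma_3$. Let $\varphi(x)=(\Phi(x_i)-\frac12)_{i\le3}$, where $\Phi$ is the normal distribution function. Then $|D\varphi|\le1$, and $\varphi_\#\mu_0$ is Lebesgue measure on $\Omega=(-\frac12,\frac12)^3$. For irrational $\delta$, the lattice misses $\partial\Omega$. So this is a base. Apply Proposition 7 with $2L$ in place of $L$.

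On $\mathbb R^n=X\times\mathbb R^{n-3}$, put

$$\hat g=Wg_0\oplus g_{\rm Eucl},\qquad\mu=A^{-1}(W\gamma_3)\otimes\gamma_{n-3},\qquad A=\int W\,d\gamma_3\in[1,1+\varepsilon].$$

The metric is complete, since it dominates the Euclidean one. Since $\mu\ge\gamma_n/A$, we have $\mathcal D_{\rm TV}(\mu,\gamma_n)\le\varepsilon$. Also $W\gamma_3=e^{-U-u}\mathrm{vol}_{Wg_0}$, so (b) shows that $(\mathbb R^n,\hat g,\mu)$ satisfies $\mathrm{CD}(\frac12,\infty)$.

Let $G$ be a generator with stretch bound $\Lambda$. Let $\hat\varphi$ be $\varphi$ applied to the first factor, and put $F=\hat\varphi\circ G$. For every unit vector $e\in\mathbb R^3$, the function $\langle e,\hat\varphi\rangle$ is bounded and smooth, with $\hat g$-gradient of norm at most $W^{-1/2}$. Definition 2, applied to a countable dense set of vectors $e$, gives the second condition in (3). The first holds because $A\ge1$.

By (c), $\mathcal L_p(\mathbb R^n,\hat g,\mu)\ge2L$. The metric $g=\hat g/2$ satisfies $\mathrm{CD}(1,\infty)$ and has cost at least $\sqrt2L>L$. ∎

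### A.4 Proof of Theorem 9

Again we may assume that $p<\infty$. Write $n=3+m$ with $m\ge2$. The points of $S^n\subset\mathbb R^3\times\mathbb R^{m+1}$ have the form $(x\cos t,\,y\sin t)$, with $x\in S^2$, $y\in S^m$ and $t\in[0,\pi/2]$.

**The base.** The set $\{t>0\}$ is $X\times S^m$, where $X$ is the open three-dimensional hemisphere with metric $g_0=dt^2+\cos^2t\,g_{S^2}$. Take $U=0$ and $\varphi=x\cos t$. Then $\mathrm{Ric}_{g_0}=2g_0$, and $\varphi$ is a $1$-Lipschitz diffeomorphism onto the open unit ball.

The measure $\varphi_\#\mu_0$ has density $(1-|w|^2)^{-1/2}$ at $w$. A ball of radius $r$ meets each sphere $\{|w|=\rho\}$ in area at most $Cr^2$, and the relevant values of $\rho$ lie in an interval of length $2r$. Its measure is therefore at most $C_0r^{5/2}$. If $\delta^2$ is irrational, the lattice misses the unit sphere. So this is a base. Apply Proposition 7 with $\varepsilon=1/2$ and a constant $L'$ chosen below.

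**The metric.** Let $h:[0,\infty)\to[0,1]$ be smooth and concave, equal to the sine function near $0$ and to a constant $h_1>0$ on $[1,\infty)$. For small $\lambda>0$, the function $u$ vanishes on $\{t\le2\lambda\}$. Define

$$\hat g=Wg_0+f^2g_{S^m},\qquad f=\lambda\,h(t/\lambda)\,e^{-u/m}.$$

Near $t=0$ this metric is $dt^2+\cos^2t\,g_{S^2}+\lambda^2\sin^2(t/\lambda)g_{S^m}$, so it extends smoothly to $S^n$.

**Curvature.** We use the warped product formulas (Besse, 1987, §9.J). In both regions below, the mixed components of the Ricci tensor vanish.

On $\{0<t\le\lambda\}$, the function $f$ depends only on $t$, with $f''\le0$, $0\le f'\le1$ and $f\le\min(t,1)$. The Ricci eigenvalues along $\partial_t$, $S^2$ and $S^m$ are, respectively,

$$2-m\frac{f''}f,\qquad2+m\tan t\,\frac{f'}f,\qquad-\frac{f''}f+(m-1)\frac{1-f'^2}{f^2}+2\tan t\,\frac{f'}f .$$

The first two are at least $2$. The third is at least $1-f'^2+2f'\ge1$.

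On $\{t\ge\lambda\}$, we have $f=\lambda h_1e^{-u/m}$. Write $\bar g=Wg_0$. By (b), the horizontal part of the Ricci tensor is

$$\mathrm{Ric}_{\bar g}-m\frac{\mathrm{Hess}_{\bar g}f}f=\mathrm{Ric}_{\bar g}+\mathrm{Hess}_{\bar g}u-\frac1m\,du\otimes du\ge\frac12\bar g .$$

The vertical eigenvalue is

$$\frac{m-1}{f^2}-\frac{\Delta_{\bar g}f}f-(m-1)\frac{|df|_{\bar g}^2}{f^2}.$$

The first term is at least $\lambda^{-2}$, because $m\ge2$. The other two depend only on the compactly supported function $u$, so they are bounded independently of $\lambda$. Hence $\mathrm{Ric}_{\hat g}\ge\hat g/2$ on $S^n$ when $\lambda$ is small.

**Cost.** The volume element of $\hat g$ is

$$\big(\lambda h(t/\lambda)\big)^m\,W\,d\mu_0\,d\mathrm{vol}_{S^m}.$$

For small $\lambda$ we have $\mu_0(t\ge\lambda)\ge1$, so the total volume is at least $(\lambda h_1)^m\mathrm{vol}(S^m)$. The marginal on $X$ of the normalized volume $\mu$ is therefore at most $W\mu_0$.

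The map $\varphi$ extends to the smooth projection $\hat\varphi:S^n\to\mathbb R^3$, whose differential has $\hat g$-norm at most $W^{-1/2}$. As in Appendix A.3, any generator $G$ with stretch bound $\Lambda$ gives a pair $(\hat\varphi\circ G,\Lambda)$ satisfying (3). Thus $\mathcal L_p(S^n,\hat g,\mu)\ge L'$. The metric $g=\hat g/(2(n-1))$ satisfies

$$\mathrm{Ric}_g\ge(n-1)g,\qquad\mathcal L_p(S^n,g,\mu)\ge L'/\sqrt{2(n-1)} .$$

**The round sphere as a source.** The uniform measure on the round unit sphere has an $A_n$-Lipschitz generator for some finite $A_n\ge1$. Indeed, send $z\in\mathbb R^n$ to the point with direction $z/|z|$ and polar angle $\vartheta(|z|)$. Here $\vartheta:[0,\infty)\to[0,\pi)$ is the increasing bijection with

$$\vartheta'(\rho)\sin^{n-1}\vartheta(\rho)=\text{const}\cdot\rho^{n-1}e^{-\rho^2/2}.$$

This map pushes $\gamma_n$ onto the uniform measure, and its singular values are $\vartheta'$ and $\sin\vartheta/\rho$. Near $0$ we have $\vartheta\asymp\rho$, so both are bounded. At infinity we have $(\pi-\vartheta)^n\asymp\rho^{n-2}e^{-\rho^2/2}$, so both tend to zero.

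An $L$-Lipschitz map pushing the uniform measure onto $\mu$ would therefore give $\mathcal L_p(S^n,g,\mu)\le A_nL$. Choosing $L'>A_nL\sqrt{2(n-1)}$ proves both assertions. ∎
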